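# Admissible step sizes and delays of the incremental cutting-plane method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the incremental regularized cutting-plane method of Sugishita, Grothey and McKinnon when no cut is deleted. Divide the iterations into epochs in which every component function is evaluated, and let $T_j$ be the sum of the step sizes in epoch $j$. We prove that the method approaches the optimal value for every convex problem over a compact set, and every such schedule, if and only if both $\sum_j T_j$ and $\sum_j 1/T_j$ diverge. Thus the step size may grow linearly, and a constant step size tolerates delays of order $\sqrt k$ at iteration $k$. Neither exponent can be raised, even for two components evaluated alternately. We also determine the worst-case error after $J$ equal epochs, up to a factor depending only on the dimension. The worst-case instances are built from Kahane's quasi-helix.

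## 1 Introduction

This paper concerns the minimization of a sum of nonsmooth convex functions that are expensive to evaluate. Such sums arise in Lagrangian decomposition, where each evaluation solves a subproblem.

A cutting-plane method [2, 9] replaces each component by the maximum of its known linearizations. Sugishita, Grothey and McKinnon [14] proposed an incremental version. Each iteration evaluates some of the components and then takes a proximal step of size $t_k$ on the model. There is no descent test, and the objective value is never computed. Following the analysis of incremental subgradient methods [11], they proved convergence for diminishing step sizes when cuts are kept for $W$ iterations. For a constant step size $t$ they obtained an asymptotic error of order $tW$. Their experiments use a constant step size and $W=\infty$, which these results do not cover. The experiments also suggest that the incremental method tolerates large step sizes well.

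We ask how far this tolerance goes: *if all cuts are kept, how large may the step sizes be, and how rarely may the components be evaluated?* Both questions turn out to depend on one sequence. Let $T_j$ be the sum of the step sizes over the $j$th epoch, a stretch of iterations in which every component is evaluated. The exact condition for convergence is

$$
\sum_j T_j=\infty \qquad\text{and}\qquad \sum_j \frac1{T_j}=\infty . \tag{1.1}
$$

The non-incremental method needs only the first half of (1.1), so the second half is the price of evaluating different components at different points.

There is a matching quantitative statement. Let $D$ bound the diameter of the feasible set, and let $L$ be the sum of the Lipschitz bounds of the components. In every sufficiently large fixed dimension, the worst-case error after $J$ epochs with $T_j=T$ is of order

$$
\min\left\{LD,\ \frac1J\left(\frac{D^2}{T}+L^2T\right)\right\}. \tag{1.2}
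$$

The upper bound holds in every dimension.

The closest work beyond [14] is on incremental and asynchronous bundle methods [4, 5, 7, 17]. These converge on nonsmooth problems, but they use additional controls, such as descent tests, upper estimates of the objective, or occasional evaluation of all components at a common point. The methods of Cederberg et al. [1] and Zhu et al. [18] have parameters independent of the delays, but their analyses require the modelled components to be smooth. We know of no earlier necessary and sufficient condition on the step sizes and delays of a nonsmooth method in this family.

Three ideas have precedents elsewhere. A divergent sum of reciprocal cycle lengths appears as a sufficient condition in the dual coordinate relaxation of Tseng and Bertsekas [16]. Our rate analysis is inspired by length bounds for descent curves and proximal sequences [3, 10, 13], although those bounds do not apply when the model rises between steps. Our counterexample uses Kahane's embedding of the square-root metric [8, 15].

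Section 2 describes the method and proves the positive results. Section 3 constructs the worst-case instances and derives (1.1) and (1.2). Section 4 gives conclusions.

## 2 Full-memory cutting-plane methods

We consider

$$
\min_{x\in X}\ f(x)=\sum_{i=1}^m f_i(x) \tag{2.1}
$$

under the following assumption.

**Assumption 2.1.**

1. $X\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at most $D$.
2. Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and its subgradients at points of $X$ have norm at most $C$.

We write $L=mC$ and $f^*=\min_X f$.

### 2.1 Algorithm

The method is Algorithm 2.2 of [14] with $W=\infty$.

**Algorithm 2.2.** Choose $x_0\in X$, step sizes $t_k>0$ and sets $I_k\subset\{1,\dots,m\}$. For $k=0,1,\dots$:

1. Compute $f_i(x_k)$ and $g_i(x_k)\in\partial f_i(x_k)$ for $i\in I_k$.
2. Form $\hat f_k=\sum_i\hat f_{k,i}$, where
$$
\hat f_{k,i}(x)=\max_{l\le k:\ i\in I_l}\ f_i(x_l)+g_i(x_l)^T(x-x_l),
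$$
and $\hat f_{k,i}=0$ if $f_i$ has not yet been evaluated.
3. Set $x_{k+1}=\arg\min_{x\in X}\ \hat f_k(x)+\frac1{2t_k}\|x-x_k\|^2$.

In place of a bound on the delays, we assume only the following.

**Assumption 2.3.** There are integers $0=k_0<k_1<\cdots$ such that $\bigcup_{k=k_j}^{k_{j+1}}I_k=\{1,\dots,m\}$ for all $j$.

Put $s_k=\sum_{l<k}t_l$. A *block* is an interval $[a,b]$ of indices with $a<b$. Its *duration* is $s_b-s_a$, and its *diameter* is that of $\{x_a,\dots,x_b\}$. The $j$th *epoch* is the block $[k_j,k_{j+1}]$, with duration $T_j$ and diameter $\eta_j$. Consecutive epochs share an endpoint. For example, if two components are evaluated alternately, we may take $k_j=j$ and $T_j=t_j$.

We also write

$$
v_k=\hat f_{k-1}(x_k),\qquad \mu_k=\min_X\hat f_k .
$$

For $k\ge k_1$ every component has a cut, so $\hat f_k\le\hat f_{k+1}\le f$. In particular, $\mu_k\le f^*$, and $\hat f_k(x_l)\le v_l$ whenever $k_1\le k<l$. We use these facts without further mention.

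### 2.2 Convergence analysis

Assumptions 2.1 and 2.3 hold throughout this subsection. We begin with three elementary estimates.

**Lemma 2.4.** *Let $y\in X$. For every $k$,*

$$
\|x_{k+1}-y\|^2-\|x_k-y\|^2\le 2t_k\big(\hat f_k(y)-v_{k+1}\big). \tag{2.2}
$$

*For $k_1\le a<b$,*

$$
\min_{a<k\le b}v_k\le \hat f_{b-1}(y)+\frac{\|x_a-y\|^2-\|x_b-y\|^2}{2(s_b-s_a)} . \tag{2.3}
$$

*If each component has been evaluated within distance $\eta$ of $y$ by iteration $k$, then*

$$
\hat f_k(y)\ge f(y)-2L\eta . \tag{2.4}
$$

*Proof.* Optimality of $x_{k+1}$ gives $t_k(\hat f_k(y)-v_{k+1})\ge(x_k-x_{k+1})^T(y-x_{k+1})$. Twice the right side equals $\|x_{k+1}-y\|^2-\|x_k-y\|^2+\|x_{k+1}-x_k\|^2$, which proves (2.2). Summing over $a\le k<b$ gives (2.3). Finally, a cut of $f_i$ generated within distance $\eta$ of $y$ has value at least $f_i(y)-2C\eta$ at $y$. ∎

The models increase to an $L$-Lipschitz convex function $\hat f_\infty\le f$. The convergence is uniform on $X$ by Dini's theorem, so $\mu_k\to\mu_\infty:=\min_X\hat f_\infty$. The next lemma shows that the method minimizes this limit.

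**Lemma 2.5.** *If $\sum_k t_k=\infty$, then $\hat f_\infty(x_k)\to\mu_\infty$.*

*Proof.* Let $Y$ be the set of minimizers of $\hat f_\infty$ on $X$, and put $d_k=\operatorname{dist}(x_k,Y)$. Fix $\rho>0$. By compactness there is $\gamma>0$ such that $\hat f_\infty\ge\mu_\infty+2\gamma$ at all points of $X$ at distance at least $\rho$ from $Y$. For large $k$ we have $\hat f_\infty-\hat f_k\le\gamma$ on $X$. Taking $y$ in (2.2) to be the projection of $x_k$ onto $Y$, we obtain

$$
d_{k+1}\ge\rho\quad\Longrightarrow\quad d_{k+1}^2\le d_k^2-2\gamma t_k .
$$

Since $\sum t_k=\infty$, we have $d_k<\rho$ for some large $k$. The same implication then keeps all later $d_k$ below $\rho$. Hence $d_k\to0$. ∎

If all components are evaluated in every iteration, then $\hat f_\infty(x_k)=f(x_k)$, and Lemma 2.5 already proves convergence. In the incremental case the limit model may be inexact at every iterate. To exclude this, we need epochs of small diameter.

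**Lemma 2.6.** *For every $\delta>0$,*

$$
\sum_{j:\ \eta_j>\delta}\frac1{T_j}<\infty .
$$

The idea is that moving a fixed distance in time $T_j$ requires a descent of order $1/T_j$ on the model. Repeated descents must be paid for by raising the model, which is bounded above.

*Proof.* Put $\rho=\delta/14$. Cover $X$ by $N$ nonempty compact subsets of diameter at most $\rho$, called cells. For a cell $Q$ let $h_k(Q)=\min_Q\hat f_k$. For $k\ge k_1$ this is nondecreasing in $k$, and all model values on $X$ lie in a fixed interval of length $V=\max_Xf-\mu_{k_1}$.

We define stages $r=0,1,\dots$, starting with $a_0=k_1+1$. Given $a_r$, choose a cell $Q_r$ containing $x_{a_r}$. Let $b_r$ be the first later index with $\operatorname{dist}(x_{b_r},Q_r)\ge2\rho$. If there is none, put $b_r=\infty$ and stop. Otherwise:

- let $a_r^*$ be the last index before $b_r$ whose iterate lies in $Q_r$;
- let $a_{r+1}$ minimize $v_k$ over $a_r^*<k\le b_r$;
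- let $y_r$ minimize $\hat f_{b_r-1}$ over $Q_r$, and put $\gamma_r=h_{b_r-1}(Q_r)-v_{a_{r+1}}$.

By (2.3),

$$
2(s_{b_r}-s_k)\gamma_r\ge\|x_{b_r}-y_r\|^2-\|x_k-y_r\|^2,\qquad a_r^*\le k<b_r . \tag{2.5}
$$

For $k=a_r^*$ the right side is at least $3\rho^2$, so $\gamma_r>0$.

We first bound $\sum_r\gamma_r$. Since $v_{a_r}\ge h_{a_r-1}(Q_r)$,

$$
\gamma_r\le(v_{a_r}-v_{a_{r+1}})+\big(h_{b_r-1}(Q_r)-h_{a_r-1}(Q_r)\big).
$$

The first terms telescope. If $r'>r$ and $Q_{r'}=Q_r$, then $a_{r'}>a_r^*$ and hence $a_{r'}>b_r$. Thus the second terms belonging to any one cell sum to at most $V$. It follows that $\sum_r\gamma_r\le(N+1)V$.

Now take $j\ge2$ with $\eta_j>14\rho$, and let $r$ be the last stage with $a_r\le k_j$. Then $k_j<b_r$. The iterates with indices in $[a_r,b_r)$ lie within $3\rho$ of every point of $Q_r$, so $b_r\le k_{j+1}$.

If $\|x_{b_r}-y_r\|\ge4\rho$, then (2.5) with $k=\max\{k_j,a_r^*\}$ gives $2T_j\gamma_r\ge7\rho^2$.

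Otherwise all iterates in $[a_r,b_r]$, including $x_{a_{r+1}}$, lie within $4\rho$ of $y_r$. All iterates in $[k_j,b_{r+1})$ then lie within $7\rho$ of $y_r$. Hence $k_j<a_{r+1}<b_{r+1}\le k_{j+1}$, and (2.5) for stage $r+1$ gives $2T_j\gamma_{r+1}\ge3\rho^2$.

In both cases some stage $r'$ satisfies $k_j<b_{r'}\le k_{j+1}$ and $1/T_j\le2\gamma_{r'}/(3\rho^2)$. Different epochs give different stages, which proves the lemma. ∎

A sharp rate requires a finer argument than counting cells. The next lemma shows that small average movement over a long block forces small movement over some short block.

**Lemma 2.7.** *Let $[a,b]$ be a block with $a\ge k_1$ and duration $S\ge\tau$, and let $t_k\le\tau$ for $a\le k<b$. Suppose that, for some $\lambda>0$,*

$$
\operatorname{diam}[a,b]\le\lambda S,\qquad v_b\le v_k+\lambda^2S\quad(a<k\le b). \tag{2.6}
$$

*Then $[a,b]$ contains a block of duration at least $\tau/2$ and diameter at most $10^{6n+3}\lambda\tau$.*

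*Proof.* For a subspace $U$ with orthogonal projection $\Pi_U$, let

$$
\operatorname{len}_U(k,l)=\sum_{i=k}^{l-1}\|\Pi_U(x_{i+1}-x_i)\| .
$$

Call a block $[a,b]$ of duration $S\ge\tau$ *$(U,\lambda)$-slow* if it satisfies (2.6) and $\operatorname{len}_U(a,b)\le\lambda S$. The given block is $(\{0\},\lambda)$-slow. We claim that each $(U,\lambda)$-slow sub-block contains one of the following:

- (A) a block of duration at least $\tau/2$ and diameter at most $10^3\lambda\tau$;
- (B) a $(U',10^6\lambda)$-slow block with $\dim U'=\dim U+1$.

Since (B) can occur at most $n$ times in succession, the claim proves the lemma.

*Step 1: a reference point.* Let $[a,b]$ be $(U,\lambda)$-slow and put $K=106$. Choose $c\in(a,b]$ to minimize

$$
v_k+K^2\lambda\operatorname{len}_U(a,k)-4K^2\lambda^2s_k .
$$

Comparison with $b$ gives $4K^2\lambda^2(s_b-s_c)\le(1+K^2)\lambda^2S$, so $s_c-s_a\ge S/2$. Write $r_k=s_c-s_k$ and $\rho_k=\|x_k-x_c\|$. Comparison with earlier indices gives

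$$
v_c-v_k+K^2\lambda\operatorname{len}_U(k,c)\le4K^2\lambda^2r_k,\qquad a<k\le c. \tag{2.7}
$$

Suppose that $\rho_k\le K\lambda(r_k+\tau)$ throughout $[a,c]$. The last index $k$ with $r_k\ge\tau/2$ has $r_k\le3\tau/2$. The block $[k,c]$ then has diameter at most $5K\lambda\tau$, and (A) holds.

*Step 2: a second reference point.* Otherwise let $l$ be the first index in $[a,c]$ with $\rho_l>K\lambda(r_l+\tau)$. Put

$$
R=r_l+\tau,\qquad \Delta=K\lambda R,\qquad E=\Delta^2/R .
$$

From $\Delta<\rho_l\le\lambda S$ we get $S>KR$, so $s_l-s_a\ge S/2-R>52R$. All step sizes are at most $R$. We can therefore choose $a<l_3<l_2<l_1<l$ such that each of $[l_3,l_2]$, $[l_2,l_1]$ and $[l_1,l]$ has duration between $R$ and $2R$. On $[l_3,l]$ we have $r_k+\tau\le7R$, and

$$
v_k\ge v_c-28E,\qquad \rho_k\le7\Delta . \tag{2.8}
$$

The first bound follows from (2.7). For $k<l$ the second follows from the choice of $l$. For $k=l$, use $\rho_{l-1}\le2\Delta$ and $v_c-v_l\le4E$ in (2.2) to get $\rho_l^2\le12\Delta^2$.

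Call an index $k$ *low* if $v_k\le v_c+25E$. By (2.3) with $y=x_c$, both $(l_3,l_2]$ and $(l_1,l]$ contain a low index. Let $a'$ be a low index in the former, and let $b'$ be the last low index in the latter. The duration $S'$ of $[a',b']$ lies between $R$ and $6R$.

For $b'<k\le l$ we have $v_k>v_c$, so $\rho_k\le\rho_{k-1}$ by (2.2). Hence $z=x_{b'}-x_c$ satisfies $\|z\|\ge\rho_l>\Delta$. On the other hand, (2.7) at $a'$ gives

$$
\operatorname{len}_U(a',c)\le\frac{53E}{K^2\lambda}=\frac\Delta2 . \tag{2.9}
$$

Thus $\|\Pi_Uz\|\le\Delta/2$, and $z^\perp=z-\Pi_Uz$ has norm at least $\Delta/2$. Set $U'=U\oplus\mathbb Rz^\perp$.

*Step 3: movement in the new direction.* For $y\in\{x_{b'},x_c\}$ and $a'\le k<b'$, let

$$
\delta_k(y)=\|x_{k+1}-y\|^2-\|x_k-y\|^2 .
$$

Since $\hat f_k(y)\le v_c+25E$, (2.2) and (2.8) give $\delta_k(y)\le106Et_k$. Summing over $a'\le k<b'$,

$$
\sum_k|\delta_k(y)|=2\sum_k\max\{\delta_k(y),0\}-\sum_k\delta_k(y)\le212E\cdot6R+(14\Delta)^2=1468\Delta^2 .
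$$

As $\delta_k(x_c)-\delta_k(x_{b'})=2z^T(x_{k+1}-x_k)$, it follows that $\sum_k|z^T(x_{k+1}-x_k)|\le1468\Delta^2$. By (2.9), replacing $z$ with $z^\perp$ adds at most $\Delta^2/4$ to this sum. Therefore

$$
\operatorname{len}_{U'}(a',b')\le\frac\Delta2+\frac{1469\Delta^2}{\Delta/2}\le3000\Delta\le10^6\lambda S' .
$$

By (2.8), the block $[a',b']$ has diameter at most $14\Delta$ and satisfies $v_{b'}-v_k\le53E$ throughout. So (2.6) holds for this block with $10^6\lambda$ in place of $\lambda$, which proves (B). ∎

We can now prove the two positive results.

**Proposition 2.8.** *If (1.1) holds, then $\liminf_k f(x_k)=f^*$ and $\mu_k\to f^*$. If in addition $\{T_j\}$ is bounded, then $f(x_k)\to f^*$.*

*Proof.* For $k$ in epoch $j$, (2.4) gives

$$
f^*\le f(x_k)\le\hat f_\infty(x_k)+2L\eta_j .
$$

By Lemma 2.5, $\hat f_\infty(x_k)\to\mu_\infty\le f^*$. Lemma 2.6 and $\sum1/T_j=\infty$ give $\liminf\eta_j=0$, and the first two assertions follow. If $\{T_j\}$ is bounded, Lemma 2.6 gives $\eta_j\to0$. ∎

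The bounded case includes a constant step size with the permutation schedules used in [14]. The assertions about $f(x_k)$ also hold for an unbounded closed convex $X$ whenever the iterates are bounded. Indeed, intersecting $X$ with an arbitrarily large ball containing the iterates does not change them.

**Proposition 2.9.** *Let $1\le j_0<j_1$, and suppose that $T_j\le T$ for $j_0\le j<j_1$. With $A_n=10^{12n+10}$,*

$$
\min_{k_{j_0}\le l\le k_{j_1}}f(x_l)-\mu_{k_{j_1}}\le A_n\,\frac{(D+LT)^2}{\sum_{j=j_0}^{j_1-1}T_j}.
$$

Some dependence on $n$ is unavoidable, since no first-order method improves on the order $LD/\sqrt k$ uniformly in the dimension [12].

*Proof.* Put $M=D+LT$, $p=k_{j_0}$ and $G_k=\min_{p\le l\le k}f(x_l)-\mu_k$. We show by induction that $G_k\le A_nM^2/(s_k-s_p)$ for $p<k\le k_{j_1}$. Write $\sigma=s_k-s_p$.

By (2.4) with $\eta=D$, we have $G_k\le3LD\le M^2/T$. This settles the case $\sigma\le100T$.

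If $\sigma>100T$, choose $p<a<a_1<k$ so that $[p,a]$, $[a,a_1]$ and $[a_1,k]$ each have duration at least $\sigma/4$. Apply (2.3) on $[a_1,k]$ with $y$ a minimizer of $f$. This gives $b\in(a_1,k]$ with $v_b\le f^*+2D^2/\sigma$. For $l>a$ the induction hypothesis gives

$$
v_l\ge\mu_a\ge f^*-G_a\ge f^*-4A_nM^2/\sigma .
$$

Thus $[a,b]$ satisfies (2.6) with $\lambda=5\sqrt{A_n}M/\sigma$.

Lemma 2.7 with $\tau=6T$ yields a sub-block $[a',c]$ of duration at least $3T$ and diameter $\eta\le6\cdot10^{6n+3}\lambda T$. This sub-block contains a complete epoch ending at an index $e$ with $s_c-s_e\ge T$. By (2.4), $v_l\ge f(x_l)-2L\eta$ for $e<l\le c$. By (2.3) on $[e,c]$, with $y$ a minimizer of $\hat f_k$, one of these indices has $v_l\le\mu_k+D\eta/T$. Consequently

$$
G_k\le\Big(2L+\frac DT\Big)\eta\le60\cdot10^{6n+3}\sqrt{A_n}\,\frac{M^2}\sigma\le\frac{A_nM^2}\sigma . \qquad ∎
$$

## 3 Worst-case instances

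We now show that neither proposition can be improved. The iterates will travel forever between two faces of $X$, with one component evaluated on each face. Each new cut must raise the model enough to pay for the next crossing, and it must dominate the older cuts along the way. Both requirements can be met if the *squared* distances between successive evaluation points on a face are nearly additive.

Such points are provided by a theorem of Kahane [8]; see also [6, 15]. For every $\varepsilon'>0$ there are an integer $p$ and a map $\psi:\mathbb R\to\mathbb R^p$ such that

$$
|\sigma-\sigma'|\le\tfrac12\|\psi(\sigma)-\psi(\sigma')\|^2\le(1+\varepsilon')|\sigma-\sigma'|\qquad\text{for all }\sigma,\sigma'.
$$

We need a version on the sphere. Fix $\varepsilon=1/25$.

**Lemma 3.1.** *There are absolute constants $d\in\mathbb N$ and $\theta\in(0,1]$, and unit vectors $w(\sigma)\in\mathbb R^d$ for $0\le\sigma\le\theta$, such that*

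$$
|\sigma-\sigma'|\le1-w(\sigma)^Tw(\sigma')\le(1+\varepsilon)|\sigma-\sigma'| .
$$

*Proof.* Take $\varepsilon'=\varepsilon/2$ and $\psi(0)=0$, and put $w=(\psi,\sqrt{1-\|\psi\|^2})$. This lift to the sphere does not decrease distances, and its Lipschitz constant on a ball about the origin tends to $1$ as the radius tends to $0$. Since $1-w^Tw'=\frac12\|w-w'\|^2$ for unit vectors, a small enough $\theta$ works. ∎

Suppose that $H=\sum_{j\ge0}1/T_j$ is finite, and take any $\alpha\ge75H/\theta$. For $j\ge-1$ define

$$
\delta_j=\frac1{\varepsilon\alpha}\sum_{i\ge0}\frac{2^{-|i-j|}}{T_i},\qquad \sigma_{-1}=0,\qquad \sigma_{j+1}=\sigma_j+\delta_j,\qquad \Delta_j=\sigma_{j+2}-\sigma_j .
$$

Consecutive $\delta_j$ differ by a factor of at most $2$. We have

$$
\sum_j\delta_j\le\theta,\qquad \frac12\le\frac{\Delta_{j+1}}{\Delta_j}\le2,\qquad \frac1{T_j}\le\varepsilon\alpha\delta_j\le\varepsilon\alpha\quad(j\ge0). \tag{3.1}
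$$

Let $n_0=2d+3$. Write points of $\mathbb R^{n_0}$ as $x=(\xi_0,y_0,\xi_1,y_1,u)$ with $y_0,y_1\in\mathbb R^d$. Subscripts of $\xi$ and $y$, and the relation $\equiv$, are read modulo $2$. For $j\ge0$ let $p_j$ be the point with $(\xi_j,y_j)=(1,w(\sigma_j))$ and all other coordinates zero. Set

$$
X=\overline{\operatorname{conv}}\{p_j:j\ge0\}+[0,1]e_u ,
$$

where $e_u$ is the last coordinate vector. This set has diameter at most $3$.

The linear functions $q_j(x)=\xi_j-w(\sigma_j)^Ty_j$, $j\ge-1$, satisfy $q_j(p_i)=0$ for $i\not\equiv j$, and

$$
|\sigma_i-\sigma_j|\le q_j(p_i)\le(1+\varepsilon)|\sigma_i-\sigma_j|\qquad(i\equiv j). \tag{3.2}
$$

Finally define

$$
c_0=0,\qquad c_{j+1}=c_j+\alpha q_{j-1}(p_{j+1})-\frac4{T_j}\quad(j\ge0),
$$

$$
\ell_j=-\alpha q_j+c_{j+1}\xi_{j+1}+\tfrac54\alpha q_{j+1}\quad(j\ge-1).
$$

By (3.1) and (3.2), $|c_j|\le3\alpha$, and hence $\|\nabla\ell_j\|\le7\alpha$.

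Up to a fixed linear term, the functions $\ell_j$ will be the cuts. The next lemma says that they are consistent, that the newest ones are active along the intended path, and that they generate this path.

**Lemma 3.2.** *The following hold for every $j\ge0$.*

1. *We have $\sup_{i\equiv j}\ell_i=\ell_j$ in a neighbourhood of $p_j$.*
2. *If $-1\le i<j$ and $i\equiv j$, then $\ell_i\le\ell_j$ at $p_j$, $p_{j+1}$ and $p_{j+2}$.*
3. *The linear function*
$$
\Phi_j(x)=\ell_j(x)+\ell_{j-1}(x)+(p_{j+1}-p_j)^Tx/T_j
$$
*attains its minimum over $X$ on the whole segment $[p_j,p_{j+1}]$.*

*Proof.* (1) We have $\ell_j(p_j)=0$, whereas $\ell_i(p_j)=-\alpha q_i(p_j)\le-\alpha\Delta_j/4$ for every other $i\equiv j$. The uniform bound on the gradients gives the assertion.

(2) The inequality at $p_j$ follows from part 1. At $p_{j+2}$ it follows from

$$
q_j(p_{j+2})\le(1+\varepsilon)\Delta_j\le\Delta_j+\Delta_{j-2}\le q_i(p_{j+2}).
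$$

For $p_{j+1}$, observe that for $l\ge0$,

$$
c_{l+2}-c_l\ge\alpha(\Delta_{l-1}+\Delta_l)-4\varepsilon\alpha\Delta_l\ge\left(\tfrac32-4\varepsilon\right)\alpha\Delta_l\ge\tfrac54(1+\varepsilon)\alpha\Delta_l .
$$

Summing over $l=i+1,i+3,\dots,j-1$ and using (3.2), we obtain

$$
\ell_j(p_{j+1})=c_{j+1}\ge c_{i+1}+\tfrac54\alpha q_{i+1}(p_{j+1})=\ell_i(p_{j+1}).
$$

(3) Since $p_j^Tx=2\xi_j-q_j(x)$,

$$
\Phi_j=\Big(c_j-\frac2{T_j}\Big)\xi_j+\Big(\frac\alpha4+\frac1{T_j}\Big)q_j+\Big(c_{j+1}+\frac2{T_j}\Big)\xi_{j+1}+\Big(\frac{5\alpha}4-\frac1{T_j}\Big)q_{j+1}-\alpha q_{j-1}.
$$

The definition of $c_{j+1}$ gives $\Phi_j(p_{j+1})=\Phi_j(p_j)$. If $i\equiv j$, then $\Phi_j(p_i)\ge\Phi_j(p_j)$ because $q_j(p_i)\ge0$.

If $i\equiv j+1$ and $i\ne j+1$, put $h=|\sigma_i-\sigma_{j+1}|$. Then $h\ge\Delta_{j-1}/4$ and $|\sigma_i-\sigma_{j-1}|\le h+\Delta_{j-1}$. Thus (3.1) and (3.2) give

$$
\frac{\Phi_j(p_i)-\Phi_j(p_{j+1})}\alpha\ge\left(\tfrac54-\varepsilon\right)h-(1+\varepsilon)(h+\Delta_{j-1})+\Delta_{j-1}\ge\left(\tfrac14-6\varepsilon\right)h\ge0 .
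$$

As $\Phi_j$ is linear and independent of $u$, the assertion follows. ∎

The *alternating schedule* evaluates $f_1$ at $k_j$ for even $j$ and $f_2$ at $k_j$ for odd $j$, with no other evaluations. It satisfies Assumption 2.3. If empty sets $I_k$ are unwanted, a third component equal to zero can be evaluated in every iteration.

**Proposition 3.3.** *There is an absolute constant $\gamma>0$ with the following property. Let $\{t_k\}$ and $\{k_j\}$ satisfy $H=\sum_j1/T_j<\infty$, and let $C,D>0$. There are a problem satisfying Assumption 2.1 with $m=2$ and $n=n_0$, and a starting point, for which the alternating schedule gives*

$$
f(x_k)-f^*\ge\gamma\min\{CD,\ C^2/H\}\qquad\text{for all }k.
$$

*Each component is differentiable wherever it is evaluated, so no choice of subgradients avoids this.*

*Proof.* Let $F_1=\sup_{j\text{ even}}\ell_j$ and $F_2=\sup_{j\text{ odd}}\ell_j$, where $j\ge-1$. Take $x_0=p_0$ and

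$$
f_1=F_1+\ell_{-1}+100\alpha(\xi_1-u)^2,\qquad f_2=F_2-\ell_{-1}+100\alpha(\xi_0-u)^2 .
$$

These functions are finite and convex, and their subgradients on $X$ have norm at most $300\alpha$. The quadratic term of $f_1$ vanishes with its gradient at $p_j$ for even $j$, and that of $f_2$ does so for odd $j$. By Lemma 3.2(1), the scheduled component is therefore differentiable at $p_j$. Its cut there is $\ell_j+\ell_{-1}$ for even $j$ and $\ell_j-\ell_{-1}$ for odd $j$.

We claim that

$$
x_k=p_j+\frac{s_k-s_{k_j}}{T_j}(p_{j+1}-p_j),\qquad k_j\le k\le k_{j+1}. \tag{3.3}
$$

Suppose this holds up to an index $k$ with $k_j\le k<k_{j+1}$. Then $\hat f_k\ge\ell_j+\ell_{j-1}$ everywhere, with equality on $[p_j,p_{j+1}]$. For $j\ge1$ this follows from Lemma 3.2(2), applied to $j$ and $j-1$. For $j=0$ it holds because the model of $f_2$ is still zero.

Let $x^+$ be the next point prescribed by (3.3). The gradient of

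$$
\ell_j(x)+\ell_{j-1}(x)+\frac1{2t_k}\|x-x_k\|^2
$$

at $x^+$ is $\nabla\Phi_j$. By Lemma 3.2(3), $x^+$ minimizes the displayed function over $X$. This function minorizes the regularized model and agrees with it at $x^+$. Hence $x_{k+1}=x^+$, proving (3.3).

Every iterate has $u=0$ and $\xi_0+\xi_1=1$, so the two quadratic terms sum to at least $50\alpha$ there. Both vanish at $(p_0+p_1+e_u)/2\in X$. The function $F_1+F_2$ is $14\alpha$-Lipschitz and so varies by at most $42\alpha$ on $X$. Therefore $f(x_k)-f^*\ge\alpha$ for all $k$.

It remains to rescale. Replacing $X$ by $\rho X$ and $f_i$ by $\rho^2f_i(\cdot/\rho)$ multiplies the iterates by $\rho$, with the same step sizes. Choose

$$
\alpha=\max\left\{\frac{75H}\theta,\frac C{100D}\right\},\qquad \rho=\frac C{300\alpha}.
$$

The new problem satisfies Assumption 2.1, and its error is at least $\rho^2\alpha=C^2/(90000\alpha)$. ∎

Combining this with Section 2 gives the main result.

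**Theorem 3.4.** *Fix $n\ge n_0$, $m\ge2$, $C,D>0$, step sizes $\{t_k\}$ and epoch boundaries $\{k_j\}$. Consider all problems, starting points and schedules satisfying Assumptions 2.1 and 2.3.*

1. *We have $\liminf_kf(x_k)=f^*$ in every case if and only if $\sum_jT_j=\infty$ and $\sum_j1/T_j=\infty$.*
2. *If $T_0=\dots=T_{J-1}=T$ with $J\ge2$, then the supremum of $\min_{k\le k_J}f(x_k)-f^*$ lies between $\gamma'\mathcal E$ and $2A_n\mathcal E$, where $\gamma'>0$ is an absolute constant and*
$$
\mathcal E=\min\left\{LD,\ \frac{(D+LT)^2}{JT}\right\}.
$$

*Proof.* Sufficiency in part 1 is Proposition 2.8. The upper bound in part 2 follows from Proposition 2.9 with $j_0=1$ and $j_1=J$, together with the trivial bound $LD$.

For the converses we use two instances, each embedded in $\mathbb R^n$.

First apply Proposition 3.3 with $\lfloor m/2\rfloor C\ge L/3$ in place of $C$. Split each of its two functions into $\lfloor m/2\rfloor$ equal components that are evaluated together, and add a zero component if $m$ is odd. This proves that $\sum1/T_j=\infty$ is necessary. In part 2 the later step sizes are irrelevant, so we may choose them to make $H\le2J/T$. The error is then at least an absolute constant times $\min\{LD,L^2T/J\}$.

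Second, given $S>0$, take $X=[0,D]$, $x_0=D$ and $f_i(x)=\beta x/m$ with $\beta=\min\{L,D/(2S)\}$. Step $k$ moves by at most $\beta t_k$. While $s_k\le S$, we have $x_k\ge D/2$, so the error is at least $\min\{LD/2,D^2/(4S)\}$. This proves that $\sum T_j=\infty$ is necessary. With $S=JT$, the larger of the two lower bounds is at least $\gamma'\mathcal E$. ∎

Two special cases answer the questions of the introduction.

*Step sizes.* If two components are evaluated in turn, one per iteration, the condition is $\sum t_k=\sum1/t_k=\infty$. Thus $t_k=(k+1)^a$ is admissible exactly for $-1\le a\le1$.

*Delays.* Suppose the step size is constant and the epoch containing iteration $k$ has length of order $k^a$, where $0\le a\le1$. Then $\sum_j1/T_j$ is comparable to $\sum_kk^{-2a}$, so the condition is $a\le1/2$. Likewise, lengths of order $\sqrt k\,(\log k)^b$ are admissible exactly for $b\le1/2$.

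## 4 Conclusion

We determined which step sizes and evaluation delays guarantee convergence of the full-memory incremental cutting-plane method on compact sets. The epoch durations and their reciprocals must both have divergent sums. In particular, a constant step size with bounded delays gives exact convergence, and the best objective value converges at rate $O(1/k)$ in fixed dimension.

Several questions remain open. The positive results hold in every dimension, but sharpness is proved only from an absolute dimension $n_0$ onwards, and we have not determined the least such dimension. We have not optimized the exponential constant $A_n$. Finally, our results concern objective values and model lower bounds, and do not settle convergence of the iterates when the solution is not unique.
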